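# INTEGER PROGRAMMING AND THE NUMBER OF TWO-PART PRICES AT NON-DEGENERATE ENDOWMENTS

Claude

*Autonomous unpublished manuscript*

Let $A$ be an integer matrix with $n$ rows whose columns include the unit vectors, and let $c$ be an integer vector. Rows stand for resources and columns for activities. An integer endowment $b$ yields the revenue

$$(1)\quad z(b)=\max\{c\cdot x:\ Ax=b,\ x\ge 0 \text{ and integer}\},$$

taken to be $-\infty$ if the program is infeasible. Fix a feasible endowment $b^*$, and let $B$ be an optimal basis of the corresponding linear program. Its dual prices satisfy

$$(2)\quad p^*=c_BB^{-1},\qquad p^*A\ge c .$$

We assume throughout that $p^*>0$. Put $D=|\det B|$, and let $P$ be the least integer not smaller than any $p_i^*$. The endowment $b^*$ is *efficient* if $z(b)<z(b^*)$ whenever $b\le b^*$ and $b\ne b^*$.

Linear prices need not make an efficient endowment the most profitable one (see Gomory and Baumol [7]). Consider instead a *tariff*

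$$(3)\quad C(b)=q\cdot b+\sum_{j=1}^k\big(w_j\cdot(b-b^*)\big)^+,\qquad q>0,\quad w_j\ge 0,$$

where $a^+=\max(a,0)$. Each $w_j$ describes a *basket* of resources with a two-part price: purchases beyond a quota bear a surcharge. The marginal price of resource $i$ ranges from $q_i$ to $q_i+\sum_jw_{ji}$. The tariff *supports* $b^*$ if $b^*$ maximizes $z(b)-C(b)$ over all integer $b$. Frank's theorem [5] says that every efficient endowment is supported by a tariff with $n$ baskets, one for each resource.

Later work has dealt mainly with the form and size of such charges. Wolsey [16] replaces prices by general price functions. Feizollahi, Ahmed and Sun [4] show that a finite multiple of a norm of the whole resource imbalance closes the duality gap, and Gu, Ahmed and Dey [8] bound the multiple. Other work reduces the number of constraints. Poirion, Ky and Liberti [13] aggregate equations, with no requirement that prices stay positive. Müller et al. [11] study the bounds given by several non-negative aggregations, and Bogart, O'Neill and Woods [3] study a related economy of generators for numerical semigroups. Paat, Schlöter and Weismantel [12] obtain a bound of the order of the square root of a determinant for a different quantity, the number of integrality conditions needed when all inequalities are kept. These results do not settle how many baskets (3) requires. Merging resources which are congruent modulo $B$, in the manner of Gomory [6], gives about $D$ baskets in the range where his periodic formula for $z$ holds.

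Our object is to find the right power of $D$ in that range, which we call non-degenerate and define in Section I. We prove that every efficient non-degenerate endowment is supported by

$$\sqrt D\cdot 2^{O(\sqrt{\log DP})}$$

baskets, with marginal prices polynomial in $DP$. Neither the number of resources nor the number of activities enters the bound. We also give programs with $P\le7$ which need $\Omega(\sqrt D/\log D)$ baskets if marginal prices are to be polynomial in $D$. Finally, examples show that no bound in terms of $D$ alone holds if non-degeneracy is dropped, or if each basket must consist of a single resource.

## I.

Let $G=\mathbb Z^n/B\mathbb Z^n$, a group of order $D$, and write $[b]$ for the class of $b$. Let $\phi(h)$ be the minimum of $(p^*A-c)\cdot x$ over non-negative integer $x$ with $[Ax]=h$. Then

$$(4)\quad z(b)\le p^*\cdot b-\phi([b]).$$

Any sequence of $D$ elements of $G$ has a non-empty subsequence with sum zero. Hence $\phi([b])$ is attained by an $x$ with $\sum x_j<D$, and equality holds in (4) if $B^{-1}(b-Ax)\ge0$. This is Gomory's theorem [6].

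DEFINITION: The endowment $b^*$ is *non-degenerate* if equality holds in (4) at $b=b^*-u$ for every non-negative integer vector $u$ with $\sum u_i<D$.

It suffices that every coordinate of $B^{-1}b^*$ be at least $2D$ times the largest absolute entry of $B^{-1}A$. The condition thus excludes at most a layer of fixed thickness along the boundary of the cone of $B$. If $D=1$, the linear prices $p^*$ support $b^*$, so we assume $D\ge2$.

Logarithms are to base 2, and constants in $O(\cdot)$ are absolute. The letter $E$ denotes an integer, to be fixed in Section V, with $E\ge100\cdot2^{\sqrt{\log D}}$. In particular $\log D\le E/80$. We write $X\lesssim Y$ for $X\le E^{O(1)}Y$.

Define

$$(5)\quad \gamma(h)=D\cdot\min\{p^*\cdot u:\ u\ge0\text{ and integer},\ [u]=h\}.$$

A minimizing $u$ has $\sum u_i<D$. The function $\gamma$ is subadditive and integer valued, with $\gamma(0)=0$ and $0\le\gamma\le D^2P$.

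Let $H\subseteq G\setminus\{0\}$ and $\lambda\in\mathbb Z^H$. The *class* of $\lambda$ is $[\lambda]=\sum\lambda_hh$, its *mass* is $\sum\lambda_h$, and its *length* is $\sum|\lambda_h|$. For a scalar or vector function $f$ on $H$, put $f\cdot\lambda=\sum f(h)\lambda_h$. Vectors on a subset are extended by zeros when necessary.

DEFINITION: The vector $\lambda$ is *sound* if $\gamma([\lambda])\le\gamma\cdot\lambda$. A *test* is an inequality $f\cdot\lambda\ge0$ whose coefficients are non-negative integers of size at most $(DP)^{O(1)}$. A *certificate* for $H$ is a set of tests such that every $\lambda\in\mathbb Z^H$ which passes them is sound.

Non-negative vectors are sound, and so are sums of sound vectors. Thus $H$ always has a certificate of $|H|$ tests, and certificates for disjoint sets combine into one for their union.

LEMMA 1: Let $b^*$ be efficient and non-degenerate. If $G\setminus\{0\}$ has a certificate of $k$ tests, then $b^*$ is supported by a tariff with $k+2$ baskets, with $q=p^*/(DP)$ and marginal prices at most $(k+1)(DP)^{O(1)}$.

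PROOF: Put $\theta(h)=\phi([b^*])-\phi([b^*]-h)$. By (4) and non-degeneracy,

$$(6)\quad z(b^*-u)-z(b^*)\le\theta([u])-p^*\cdot u$$

for all integer $u$, with equality when $u$ is a minimizer in (5). Efficiency and the integrality of $z$ give $\theta(h)\le\gamma(h)/D-1$ for $h\ne0$. With $\varepsilon=1/(DP)$, it follows that for every $h$

$$(7)\quad \theta(h)\le(1-\varepsilon)\gamma(h)/D\le DP .$$

Extend each test $f_j$ by $f_j(0)=0$, and let $W_j$ have coordinates $f_j([e_i])$, where $e_i$ is the $i$th unit vector. Let $W_0$ have coordinates $Dp_i^*-\gamma([e_i])$. These are non-negative integer vectors. Take $q=\varepsilon p^*$ and the baskets $p^*,\ DP\,W_0,\dots,DP\,W_k$.

Suppose $W_j\cdot u\ge0$ for all $j$. The vector with coordinates $\lambda_h=\sum_{[e_i]=h}u_i$ passes the tests, so
$$\gamma([u])\le\gamma\cdot\lambda\le Dp^*\cdot u.$$
By (7), the right side of (6) is then at most $-q\cdot u$.

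Otherwise some $W_j\cdot u\le-1$, and its basket contributes a surcharge of at least $DP$. The right side of (6) is at most $DP-q\cdot u+(-p^*\cdot u)^+$.

In both cases $z(b^*-u)-z(b^*)\le C(b^*-u)-C(b^*)$. q.e.d.

## II.

We begin with tests for vectors whose mass falls in few places. They use the superimposed codes of Kautz and Singleton [9]. The device in part (b), adding together inequalities which belong to separate blocks, is suggested by the work of Kwan, Sauermann and Zhao [10] on extended formulations.

LEMMA 2: Let a subset of $G\setminus\{0\}$ be divided into $X$ blocks of at most $Y$ elements, and let $s$ be a positive integer. Write $\lambda^a$ for the restriction of $\lambda$ to block $a$.

(a) There are $\lesssim sX+s^2Y$ tests which force every block to have non-negative mass and which, if at most $s$ blocks have positive mass, force every $\lambda^a$ to be sound.

(b) Let $y$ map the set into $\mathbb Z^3$, with positive first coordinate and entries of size at most $(DP)^{O(1)}$. There are $\lesssim X+s^2Y$ tests which force every block to have non-negative mass and which, if at most $s$ blocks have positive mass, force $y\cdot\lambda^a\in\operatorname{cone}y(a)$ for every block $a$.

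PROOF: Take $\lceil s\log X\rceil+1$ independent random partitions of the blocks into $2s$ parts. One partition separates a given block from at most $s-1$ given others with probability at least $1/2$. There are at most $X^s$ such requirements, so some choice of partitions meets them all. Let $\mathcal Z$ be the family of all their parts. Then $|\mathcal Z|\lesssim s^2$, and each block lies in $\lesssim s$ members of $\mathcal Z$.

Let $\ell_a$ be the mass of block $a$. If at most $s$ of the $\ell_a$ are positive, then each block of positive mass lies in some $Z\in\mathcal Z$ containing no other such block. We say that $Z$ isolates it.

(a) Write $G$ as a product of at most $\log D$ cyclic groups, and regard the coordinates as functions with values in $\{0,\dots,D-1\}$. Let $f$ range over these functions and $\gamma$, and put $M=D^2P$. List block $a$ as $h_{a1},\dots,h_{aY}$, repeating elements if needed. Let $\lambda_{aj}$ be the corresponding coordinate of $\lambda$ at a first occurrence, and zero at a repetition. Impose, for all choices of the indices and signs,

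$$(8)\quad M\ell_a\pm\sum_jf(h_{aj})\lambda_{aj}\ge0,$$

$$(9)\quad \sum_{a'\in Z}\lambda_{a'j}\ge0,$$

$$(10)\quad \sum_{a'\in Z\setminus\{a\}}\Big(M\ell_{a'}\pm\sum_jf(h_{aj})\lambda_{a'j}\Big)\ge0\qquad(a\in Z).$$

All coefficients are non-negative, and the number of tests is as claimed.

By (8), $\ell_a\ge0$. If $\ell_a=0$, then $[\lambda^a]=0$ and $\gamma\cdot\lambda^a=0$, so $\lambda^a$ is sound. If $\ell_a>0$, let $Z$ isolate $a$, and put $\mu_j=\sum_{a'\in Z}\lambda_{a'j}$. By (9), $\mu_j\ge0$. By (10), for every $f$,
$$\sum_jf(h_{aj})\mu_j=\sum_jf(h_{aj})\lambda_{aj}.$$
Thus $\lambda^a$ has the same class and the same product with $\gamma$ as a non-negative integer vector, and it is sound.

(b) The cone of $y(a)$ is described by $Y+4$ inequalities $g_{aj}\ge0$, some possibly trivial. The linear forms $g_{aj}$ can be obtained by cross products, and have integer coefficients of size $(DP)^{O(1)}$. Impose (8) with $f$ running over the coordinates of $y$ and with $M$ a bound on their absolute values. For all $Z$ and $j$, impose also
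$$\sum_{a\in Z}g_{aj}(y\cdot\lambda^a)\ge0 .$$
The coefficients $g_{aj}(y(h))$, $h\in a$, are non-negative. A block of mass zero has $y\cdot\lambda^a=0$. For a block of positive mass, an isolating $Z$ gives $g_{aj}(y\cdot\lambda^a)\ge0$ for every $j$. q.e.d.

## III.

Vectors of large mass will be treated by rounding. The notions needed are versions of dissociated sets and Freiman dimension from additive combinatorics (see Tao and Vu [15]).

Let $S\subseteq G\setminus\{0\}$. A *frame* of $S$ is a maximal subset $F$ whose subset sums are all distinct. Then $|F|\le\log D$, and every element of $S$ is a combination of $F$ with coefficients $0,\pm1$.

A *relation* is an integer vector of class zero. Let $R_t(S)\subseteq\mathbb R^S$ be the real span of the relations of length at most $t$, and put $\dim_tS=|S|-\dim R_t(S)$.

A *$t$-model* is a map $v:S\to\mathbb R^d$ with $v\cdot\rho=0$ for all $\rho\in R_t(S)$. Its *rank* is the dimension of the span of $v(S)$, and the largest possible rank is $\dim_tS$. The model is *complete* on $Q\subseteq S$ if its rank on $Q$ is $\dim_tQ$. Equivalently, every $\xi\in\mathbb R^Q$ with $v\cdot\xi=0$ lies in $R_t(Q)$.

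We shall repeatedly choose from a finite set of vectors a basis of their span with maximal volume. By Cramer's rule, all the vectors have coordinates in $[-1,1]$ in such a basis.

LEMMA 3: Let $F$ be a frame of $S$, let $t\ge E$, and let $\lambda\in\mathbb Z^S$. Suppose $\xi\in\lambda+R_t(S)$ has at most three non-zero coordinates outside $F$. Then there is an integer vector $\mu\in\lambda+R_t(S)$ with
$$[\mu]=[\lambda],\qquad \gamma\cdot\mu\le\gamma\cdot\xi,$$
and with $|\mu_h-\xi_h|<1$ outside $F$ and $|\mu_h-\xi_h|\le Et$ on $F$. In particular, $\lambda$ is sound if $\xi\ge0$, $\xi\ge Et$ on $F$, and $\gamma\cdot\xi\le\gamma\cdot\lambda$.

PROOF: Let the linear map $\Pi:\mathbb R^S\to\mathbb R^F$ fix $\mathbb R^F$ and send each other $e_h$ to a vector of class $h$ with entries $0,\pm1$. Then

$$(11)\quad \xi-\lambda=\sum_{h\notin F}(\xi_h-\lambda_h)(e_h-\Pi e_h)+\Pi(\xi-\lambda).$$

Each $e_h-\Pi e_h$ is a relation of length at most $t$. The last term is a combination of at most $|F|$ vectors $\Pi\rho$, where $\rho$ is a relation of length at most $t$. Each $\Pi\rho$ is itself a relation, lies in $R_t(S)$, and has entries of size at most $t$.

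Round every non-integer coefficient in this expansion to an adjacent integer, in a direction which does not increase the product with $\gamma$. Call the result $\mu-\lambda$. A coordinate outside $F$ changes by less than one, and a coordinate in $F$ by at most $3+|F|t\le Et$. Under the final hypotheses $\mu\ge0$, so $\gamma([\lambda])\le\gamma\cdot\mu\le\gamma\cdot\lambda$. q.e.d.

The next lemma says that each dimension of a model takes up room in $G$.

LEMMA 4: Let $m$ be a positive integer and $t\ge50m$.

(a) If $\dim_tS\ge d$, where $1\le d\le3$, then $m^d|S|\le D$.

(b) Let $v:S\to\mathbb R^2$ be a $t$-model of rank two with positive first coordinate. Let $\mathcal Q$ be a family of subsets of $S$, on none of which $v$ is complete. If each ray lies in at most $\nu$ of the cones generated by the sets $v(Q)$, $Q\in\mathcal Q$, then
$$m^3\sum_{Q\in\mathcal Q}|Q|\le\nu D.$$

PROOF: (a) Take a model $v$ of rank $d$ and a basis $v(h_1),\dots,v(h_d)$ of maximal volume. Consider the elements $h+3\sum i_jh_j$ with $h\in S$ and $0\le i_j<m$. An equality between two of them gives a relation of length at most $9m$. Applying $v$ shows that the $i_j$ agree, and then so do the elements $h$. These $m^d|S|$ elements are therefore distinct.

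(b) Fix $Q\in\mathcal Q$. Choose in $v(Q)$ a basis $v(h_j)$ of maximal volume, consisting of one or two vectors, and write $v(h)=\sum_j\alpha_j(h)v(h_j)$ for $h\in Q$. Since $v$ is not complete on $Q$, some scalar $t$-model $f$ on $Q$ is not a linear function of $v$. After subtracting such a function and scaling, we have $f(h_j)=0$ on the basis, $|f|\le1$, and $f(h_0)=1$ for some $h_0\in Q$. For $h\in Q$ and $0\le l<m$, put

$$(12)\quad \lambda=e_h+3l\,e_{h_0}+\sum_j\big(2-\lfloor3l\alpha_j(h_0)\rfloor\big)e_{h_j}.$$

This vector has length at most $9m$, and $f\cdot\lambda=f(h)+3l$. As in (a), the $m|Q|$ vectors (12) have distinct classes. Moreover, $v\cdot\lambda$ is a combination of the $v(h_j)$ with coefficients in $[1,4)$, so it is a non-zero vector in the cone of $v(Q)$.

Now choose a basis $v(g_1),v(g_2)$ of maximal volume in $v(S)$. In this basis every $v\cdot\lambda$ lies in $(-8,8)^2$. For all $Q$ and all vectors (12), form
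$$\lambda+16(i_1e_{g_1}+i_2e_{g_2}),\qquad 0\le i_1,i_2<m.$$
If two of these have the same class, their difference is a relation of length at most $50m$. They then have the same $i_1,i_2$ and the same $v\cdot\lambda$. Hence a class arises from at most $\nu$ sets $Q$, and at most once from each. q.e.d.

LEMMA 5: Let $H\subseteq G\setminus\{0\}$ have $N$ elements, let $d\in\{1,2\}$, and let $m$ be a positive integer with $Nm^{d+1}>E^6D$. There are a set $S\subseteq H$ with $|S|\ge N/E^5$, an integer $t$ with $50m\le t\le50mE^4$, and a $t$-model $v=(v_1,v_2):S\to\mathbb Z^2$ such that:

(i) the rank of $v$ is at most $d$, and its entries have size at most $D$;

(ii) $v$ is complete on every subset of $S$ with at least $|S|/E$ elements;

(iii) either $v=0$, or $v_0\le v_1<2v_0$ on $S$ for some positive integer $v_0$.

PROOF: For $j=0,1,2,3$, put $t_j=50mE^{6-2j}$. Let $d_j$ be the largest value of $\dim_{t_j}$ on subsets of $H$ with at least $N/E^{2j}$ elements. Then $d_0\le d_1\le d_2\le d_3$, and $d_3\le d$ by Lemma 4(a). So $d_j=d_{j+1}=r$ for some $j\le2$.

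Let $S^*$ attain $d_j$, let $v:S^*\to\mathbb R^r$ be a $t_j$-model of rank $r$, and put $t=t_{j+1}$. Since $m>E^2$, we have $t\ge E$.

Let $Q\subseteq S^*$ have at least $|S^*|/E^2$ elements, and let $v$ have rank $r'$ on $Q$. Add to $Q$ a set of $r-r'$ elements of $S^*$ which raises the rank to $r$. No relation of length at most $t$ on the enlarged set involves the new elements, since $v$ annihilates it. Thus $\dim_tQ+r-r'\le d_{j+1}=r$, and $v$ is complete on $Q$ as a $t$-model.

Next use a basis of maximal volume in $v(S^*)$ as coordinates, so that $v(h_i)=e_i$ for some $h_1,\dots,h_r$. We claim that a relation $\lambda$ with $v\cdot\lambda\in(-1,1)^r$ has $v\cdot\lambda=0$. By completeness, Lemma 3 applies with $\xi=\sum_i(v\cdot\lambda)_ie_{h_i}$. It gives a relation $\mu$ with $v\cdot\mu=v\cdot\lambda$, of length at most $4+Et\log D\le t_j$. Hence $v\cdot\mu=0$, as claimed.

Distinct points $v\cdot\lambda$ of $[0,1)^r$ therefore come from distinct classes $[\lambda]$. So $\mathbb Z^r$ has index at most $D$ in the group generated by $v(S^*)$. Multiply $v$ by this index, and append zero coordinates if $r<2$. This gives (i).

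Finally, sort the elements of $S^*$ by the position, sign and dyadic size of the first non-zero coordinate of $v$, keeping those with $v=0$ together. There are at most $4\log D+5\le E$ kinds. Let $S$ consist of the most numerous kind. An exchange of coordinates and a change of sign give (iii), and (ii) follows from the completeness proved above. q.e.d.

LEMMA 6: In Lemma 5, suppose that $v$ has rank at most one and $|S|\ge E$. Then there are a set $H'\subseteq S$ with $|H'|\ge|S|/E$ and two tests on $H'$ such that every vector of mass at least $E^2t$ which passes them is sound.

PROOF: Put $\omega=v_1$ if $v\ne0$. If $v=0$, put $\omega=1$ and $v_0=1$. Scan $S$ in increasing order of $\gamma/\omega$, accepting an element whenever the accepted elements still have distinct subset sums. The first element is accepted, and at most $\log D$ are accepted in all. Some run $H'$ of consecutive rejected elements therefore has size at least $|S|/\log D-1\ge|S|/E$.

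The set $F$ of elements accepted before this run is a frame of $F\cup H'$. Let $\beta$ be the largest value of $\gamma/\omega$ on $F$. After clearing a denominator, the two tests are
$$(\omega-v_0)\cdot\lambda\ge0,\qquad(\gamma-\beta\omega)\cdot\lambda\ge0.$$

Let $\lambda$ pass them and have mass at least $E^2t$. Choose $\xi$ constant on $F$ and zero elsewhere, with $\omega\cdot\xi=\omega\cdot\lambda$. The constant is at least $E^2t/(2|F|)\ge Et$. We have $v\cdot\xi=v\cdot\lambda$, because $v$ is a fixed vector times $\omega$. Also $\gamma\cdot\xi\le\beta\,\omega\cdot\lambda\le\gamma\cdot\lambda$. Since $v$ is complete on $F\cup H'$, Lemma 3 shows that $\lambda$ is sound. q.e.d.

Taking $d=1$ and $m=\lceil E^4\sqrt{D/N}\rceil$ in the last two lemmas gives the following.

COROLLARY: Every $H\subseteq G\setminus\{0\}$ with $N\ge E^6$ elements has a subset $H_1$ with $|H_1|\ge N/E^6$, two tests on $H_1$, and an integer $L\lesssim\sqrt{D/N}$, such that every vector of mass at least $L$ which passes the tests is sound.

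## IV.

For a model of rank two, ordering by a single ratio is no longer enough. We replace it by a planar construction in the spirit of the cap coverings of Bárány and Larman [2].

Call a point $x$ *deep* in a convex set $K$ if
$$x\in\tfrac1{4E}x'+\big(1-\tfrac1{4E}\big)K\quad\text{for every }x'\in K.$$
The deep points form a convex set.

LEMMA 7: Let a non-empty finite collection of points in the plane, with repetitions allowed, have convex hull $K$. At least one fifth of the points can be arranged in one of two ways.

(a) They form a single *deep cell*, all of whose points are deep in $K$.

(b) They form at most $4E$ disjoint *thin cells*, and $K$ is not a point. The hull of each cell has at most $8/E$ times the area of $K$ (or its length, if $K$ is a segment). The midpoint of two points from the hulls of different cells is deep in $K$. No line meets the hulls of three cells.

PROOF: Put $\delta=1/E$. If $K$ is a point, (a) holds. If $K$ is a segment, identify it with $[-1,1]$. The points with $|x|\le1-\delta$ are deep, and the others form two thin cells at the ends. Keep the largest of these three sets.

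Otherwise, by John's theorem, we may make an affine change of coordinates so that $K$ contains the unit disc about $0$ and lies in the disc of radius 2. The gauge $\|x\|=\min\{a\ge0:x\in aK\}$ is convex and has Lipschitz constant at most one. A point with $\|x\|\le1-\delta$ is deep, since $\|x-\delta x'/4\|\le1-\delta/2$ for $x'\in K$. Call the remaining points of the collection shallow.

Starting at a boundary point $\beta_1$, draw successive chords $\beta_i\beta_{i+1}$ of $K$ counterclockwise, each supporting $(1-2\delta)K$. Sector $i$ is the cone generated by $\beta_i$ and $\beta_{i+1}$. Stop at the first $l$ for which sectors $1,\dots,l$ cover the plane. Each chord has length at least $4\delta$ and the perimeter of $K$ is at most $4\pi$, so $l\le\pi E+1\le4E$.

Assign each shallow point to the first sector containing it; the points assigned to sector $i$ form cell $i$. Consider five families:

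- the points which are not shallow;
- cell 1;
- cell $l$;
- the even-numbered cells among $2,\dots,l-1$;
- the odd-numbered cells among $2,\dots,l-1$.

Keep a family with at least one fifth of the points. The first family gives (a), and we check (b) for the others.

Let $f_i$ be the linear form equal to $1-2\delta$ on chord $i$. Its maximum on $K$ is one, so its Euclidean norm is at least $1/2$. Cell $i$ misses the triangle $(1-\delta)\operatorname{conv}(0,\beta_i,\beta_{i+1})$. Its hull therefore lies in sector $i$ and satisfies

$$(13)\quad (1-\delta)(1-2\delta)<f_i\le1.$$

This strip has width at most $6\delta$, so the hull has area at most $24\delta\le8\delta\operatorname{area}K$.

A segment joining the hulls of two kept cells either passes through $0$ or crosses from side to side another of the sectors $1,\dots,l-1$. In the latter case it meets the segment from $0$ to a point where that sector's chord touches $(1-2\delta)K$. Either way, it contains a point of gauge at most $1-2\delta$ which is interior to neither of the two cells' sectors. By convexity its midpoint has gauge at most $1-\delta$, and so is deep.

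Lastly, suppose that $x,x',x''$ lie in this order on a line, in the hulls of three kept cells, with $x'$ in the hull of cell $i$. By the preceding paragraph, $x'$ lies on a segment in $(1-2\delta)K$ whose ends are not interior to sector $i$. The part of this segment in sector $i$ has its ends on the sides of the sector, so it lies in $(1-2\delta)\operatorname{conv}(0,\beta_i,\beta_{i+1})$. Thus $f_i(x')\le(1-2\delta)^2$, contrary to (13). q.e.d.

## V.

We can now prove the main result.

THEOREM 1: Let $p^*>0$ and $D\ge2$, and let $b^*$ be efficient and non-degenerate. Then $b^*$ is supported by a tariff (3) with $q=p^*/(DP)$, with all marginal prices at most $(DP)^{O(1)}$, and with

$$(14)\quad k\le\min\Big\{D^{1/2}\,2^{O(\sqrt{\log DP})},\ \ D^{3/5}\,2^{O(\sqrt{\log D})}\Big\}.$$

PROOF: For the first bound take $E=\lceil100\cdot2^{\sqrt{\log DP}}\rceil$ and $\alpha=1/2$. For the second take $E=\lceil100\cdot2^{\sqrt{\log D}}\rceil$ and $\alpha=3/5$.

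We show that every set $H\subseteq G\setminus\{0\}$ of $N\ge1$ elements has a subset of at least $N/E^{O(1)}$ elements with a certificate of $\lesssim D^\alpha$ tests. Removing such subsets in succession exhausts $G\setminus\{0\}$ in $E^{O(1)}$ rounds, and Lemma 1 then gives the theorem.

If $N\le E^{12}D^\alpha$, the tests $\lambda_h\ge0$ suffice. Assume $N$ is larger, and take $H_1$ and $L$ from the Corollary.

*The second bound.* Divide $H_1$ into at most $\sqrt{NL}+1$ blocks of at most $\lceil\sqrt{N/L}\rceil$ elements. Lemma 2(a), with $s=L$, deals with vectors of mass less than $L$, and the Corollary deals with the rest. The number of tests is
$$\lesssim L^{3/2}N^{1/2}+L^2\lesssim D^{3/4}N^{-1/4}+D/N\lesssim D^{3/5}.$$

*Parameters for the first bound.* Let $T$ be the integer part of a sufficiently large absolute constant times $\sqrt{\log DP}$, so that $10^T\lesssim1$. Apply Lemma 5 to $H_1$ with $d=2$ and

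$$(15)\quad m=\big\lceil(10^TE^7D/|H_1|)^{1/3}\big\rceil,$$

obtaining $S$, $t$ and $v$. Put

$$(16)\quad s_0=E^3t,\qquad s=4E(T+1)s_0,\qquad Y=\lceil sN/\sqrt D\rceil.$$

Then $s^3\lesssim D/N$, and consequently

$$(17)\quad sX+s^2Y\lesssim\sqrt D\qquad\text{whenever } X\lesssim1+N/Y.$$

Suppose $v$ has rank at most one. Since $|S|\ge N/E^{11}\ge E$, Lemma 6 applies. Divide its set $H'$ into at most $1+N/Y$ blocks of at most $Y$ elements. As $E^2t\le s$, the tests of Lemmas 6 and 2(a) form a certificate for $H'$, and (17) bounds their number.

We may therefore suppose that $v$ has rank two. Put
$$y(h)=(v_1(h),v_2(h),\gamma(h)),$$
and represent $h\in S$ by the plane point $(v_2(h)/v_1(h),\ \gamma(h)/v_1(h))$. The hull of a subset of $S$ will mean the convex hull of its plane points.

*A tree of cells.* We build a tree of subsets with root $S$. A node is declared a *leaf* if it is a deep cell of its parent or has at most $Y$ elements. Any other node is *discarded* if $v$ is not complete on it. Every remaining node is *internal*, and its children are the cells given by Lemma 7, numbered consecutively from one.

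The plane points have rational coordinates with numerators and denominators at most $D^2P$ in size. Positive areas of hulls, and lengths of hulls which are segments, thus lie between $(DP)^{-O(1)}$ and $(DP)^{O(1)}$. Passing to a thin cell lowers the dimension or reduces this measure by a factor of at least $E/8\ge2^{\sqrt{\log DP}}$. A node whose hull is a point can have only a deep child. The depth is therefore at most $T$ if the constant in $T$ is large enough.

The leaves and discarded nodes together contain at least $5^{-T}|S|$ elements. A line meets the hulls of at most two children of any node, and hence the hulls of at most $2^T$ discarded nodes. A ray of slope $a$ lies in the cone of $v(Q)$ only if the vertical line with abscissa $a$ meets the hull of $Q$. By Lemma 4(b) and (15), the discarded nodes contain at most
$$2^TD/m^3\le5^{-T}|S|/E^2$$
elements. So the union $H_2$ of the leaves has at least $N/E^{O(1)}$ elements. We shall give a certificate for $H_2$.

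*The tests.* Divide each leaf $Q$ into $\lceil|Q|/Y\rceil$ blocks of at most $Y$ elements. There are at most $N/Y$ internal nodes at each depth, each with at most $4E$ children. The number of blocks is therefore $\lesssim1+N/Y$.

Let $U_{ji}$ be the set of blocks whose path from the root passes, at depth $j$, through a child numbered $i$. We impose:

1. the two tests of the Corollary, restricted to $H_2$;
2. the tests of Lemma 2(a), with parameter $s$, for the set of all blocks and separately for each non-empty $U_{ji}$;
3. the test $(v_1-v_0)\cdot\lambda^a\ge0$ for each block $a$;
4. the tests of Lemma 2(b), with parameter $L$, after cutting each block into as few pieces as possible of at most $\lceil N/\sqrt D\rceil$ elements.

There are at most $4ET$ sets $U_{ji}$, so by (17) the first three groups contain $\lesssim\sqrt D$ tests. There are $\lesssim\sqrt D$ pieces, so the fourth contains $\lesssim\sqrt D+L^2N/\sqrt D\lesssim\sqrt D$.

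*Soundness.* Let $\lambda\in\mathbb Z^{H_2}$ pass all the tests. If its mass is at least $L$, it is sound by the first group. Suppose its mass is less than $L$. By the fourth group, every block $a$ has non-negative mass and $y\cdot\lambda^a\in\operatorname{cone}y(a)$. By addition, the same holds for the restriction $\lambda^Q$ to any node $Q$.

Call a node *heavy* if its mass is at least $s_0$. For a heavy node, the third group gives

$$(18)\quad y\cdot\lambda^Q=\kappa\,(1,x),\qquad \kappa\ge v_0s_0,\quad x\text{ in the hull of }Q.$$

Start at the root, and move to a child as long as that child is the only heavy one. Let $Q$ be the node where this walk stops. The mass outside $Q$ is at most $4ETs_0$. A block outside $Q$ parts from the walk at some depth $j$, and so belongs to a set $U_{ji}$ containing no block of $Q$. This set has mass at most $s$. By the second group, the restriction of $\lambda$ to every block outside $Q$ is sound. It remains to treat $\lambda^Q$.

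If $Q$ is a leaf with at most $Y$ elements, or has mass at most $4Es_0$, then at most $s$ blocks in all have positive mass. The second group again gives soundness.

Otherwise $Q$ is either a heavy deep cell or an internal node with at least two heavy children. Let $Q'$ be the parent of $Q$ in the first case and $Q$ itself in the second, and let $K$ be the hull of $Q'$. Apply (18) to $Q$ in the first case. In the second, apply it to two heavy children and take the midpoint of the resulting points. By Lemma 7, in both cases

$$(19)\quad y\cdot\lambda^Q\in v_0s_0\,(1,x)+\operatorname{cone}y(Q'),\qquad x\text{ deep in }K.$$

Let $F$ be a frame of $Q'$. Then $Et\sum_{h\in F}y(h)=\kappa'(1,x')$, where $x'\in K$ and
$$\kappa'\le2v_0|F|Et\le v_0s_0/(4E).$$
By (19) and the definition of a deep point,
$$y\cdot\lambda^Q-Et\sum_{h\in F}y(h)\in\operatorname{cone}y(Q').$$

Carathéodory's theorem now gives a vector $\xi\ge0$ on $Q'$ with $y\cdot\xi=y\cdot\lambda^Q$, with $\xi\ge Et$ on $F$, and with at most three non-zero coordinates outside $F$. In particular $v\cdot\xi=v\cdot\lambda^Q$ and $\gamma\cdot\xi=\gamma\cdot\lambda^Q$. The node $Q'$ is internal, so $v$ is complete on it and $\xi-\lambda^Q\in R_t(Q')$. By Lemma 3, $\lambda^Q$ is sound. Hence $\lambda$ is a sum of sound vectors. q.e.d.

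## VI.

Three examples mark the limits of the theorem. The first shows why baskets are needed. Let $B$ have columns $2e_1$ and $e_1+e_i$ for $i\ge2$, each with revenue 4, and give the unit columns revenue 1. Then $D=2$ and every $p_i^*=2$. Well inside the cone of $B$, the revenue is $2\sum b_i$ if $\sum b_i$ is even, and one less if it is odd.

An endowment there with odd sum is efficient. One more unit of any resource gains 3, while one unit fewer loses only 1. No resource can therefore have a single price, and pricing resources separately takes all $n$ of Frank's two-part prices. Yet $q=(1,\dots,1)$ and the one basket $(2,\dots,2)$ support the endowment.

The second example shows why non-degeneracy is needed. Number the resources $0,\dots,n-1$. Let $B$ have the column $2e_0$ with revenue $2n$, and the columns $e_j$, $j\ge1$, with revenue 1. Add the column $e_0$ with revenue 0, the column $b^*=(1,\dots,1)$ with revenue $n$, and the columns $e_0+2e_j$, $j\ge1$, with revenue $n+1$. Then $D=2$, $p^*=(n,1,\dots,1)$, and $b^*$ is efficient with $z(b^*)=n$.

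Each change $\Delta_j=e_0+2e_j-b^*$ raises revenue. In a supporting tariff, it must therefore have a positive product with one of $q,w_1,\dots,w_k$. Since $\Delta_j+\Delta_l\le0$ for $j\ne l$, none of these vectors serves two changes. Thus $k\ge n-2$, although $D=2$.

The third example shows that the square root cannot be improved with polynomially bounded prices. The method of rounding a short description and then counting follows Rothvoss [14].

THEOREM 2: There is an absolute constant $\kappa>0$ with the following property. For every integer $D\ge5$ and every $\tau\ge13$, there are a program (1) with $A\ge0$ and an efficient non-degenerate endowment, with basis determinant $D$ and $0<p_i^*\le7$, such that every supporting tariff with marginal prices at most $\tau$ has

$$(20)\quad k+1\ge\kappa\,\frac{\sqrt D}{\log(D\tau)}.$$

PROOF: Number the resources $h=1,\dots,D-1$. Let $B$ have columns $De_1$ and $e_h+(D-h)e_1$ for $h\ge2$. Then $G$ is the group of integers modulo $D$, with $[e_h]=h$.

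Define $\sigma$ on $G$ by $\sigma(0)=0$, $\sigma(1)=6$, and $\sigma(h)=3$ if $2h=1$. On each remaining pair $\{h,1-h\}$, assign the values 2 and 4 in either order. There are at least $2^{(D-3)/2}$ such functions. Each satisfies $\sigma(h)+\sigma(1-h)=6$. Each is also subadditive, since the values at two non-zero elements add up to at least 4, and to exactly 6 when the elements have sum 1.

Put $p_h^*=\sigma(h)+1$ and $c_B=p^*B$, and add the unit columns with revenue 1. Then $\phi=\sigma$. Choose $b^*$ of class 1, so far inside the cone of $B$ that equality holds in (4) at $b^*-u$ whenever $\sum|u_h|\le D$. For these $u$,

$$(21)\quad z(b^*-u)-z(b^*)=\sigma([u])-p^*\cdot u,$$

and for all other $u$ the right side is an upper bound. For $u\ge0$ it is at most $-\sum u_h$. So $b^*$ is efficient and non-degenerate. Frank's prices, 1 up to the quota and 13 beyond it, support $b^*$; the class of tariffs in the theorem is thus not empty.

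Suppose that each of these programs has a supporting tariff with at most $k$ baskets and marginal prices at most $\tau$. It suffices to prove (20) for this $k$. We may assume $k\le D$, and add zero baskets so that there are exactly $k$. Put $\eta=1/(6k+6)$ and $\Lambda=\log(D\tau)$.

Fix $\sigma$, and let $V$ have rows $q,w_1,\dots,w_k$. If $\sum|u_h|\le D$ and every coordinate of $Vu$ is at least $-3\eta$, then $C(b^*-u)-C(b^*)\le1/2$. By (21) and integrality,

$$(22)\quad p^*\cdot u\ge\sigma([u]).$$

Choose a maximal set $J$ of resources for which no non-zero $u\in\{0,\pm1\}^J$ satisfies
$$[u]=0,\qquad p^*\cdot u=0,\qquad \|Vu\|_\infty\le\eta.$$
Two distinct vectors in $\{0,1\}^J$ must differ in class, in value at $p^*$, or in the grid cube of side $\eta$ containing their image under $V$. Hence
$$2^{|J|}\le7D^2(D\tau/\eta+1)^{k+1},$$
so that $|J|=O((k+1)\Lambda)$. For every resource $h$ there is a $u\in\{0,\pm1\}^J$ with

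$$(23)\quad [u]=h,\qquad p^*\cdot u=p_h^*,\qquad\|Vu-Ve_h\|_\infty\le\eta.$$

This is trivial for $h\in J$, and follows from maximality otherwise.

Record the set $J$, the prices $p^*$ on $J$, and the columns of $V$ in $J$ rounded to multiples of $\eta/D$. Call the rounded matrix $\widetilde V$. The record takes $O((k+1)^2\Lambda^2)$ bits, and it determines
$$\widetilde\sigma(h)=\min\{p^*\cdot u:\ u\in\{0,\pm1\}^J,\ [u]=h,\ \widetilde Vu\ge-2\eta\text{ in every coordinate}\}.$$

Rounding changes each coordinate of $Vu$ by at most $\eta$. Since $V\ge0$, the vector in (23) is admissible in this minimum, and every admissible vector satisfies (22). Therefore
$$\sigma(h)\le\widetilde\sigma(h)\le\sigma(h)+1.$$
These inequalities distinguish the value 2 from the value 4, so the record determines $\sigma$. Counting records gives $(D-3)/2=O((k+1)^2\Lambda^2)$, which is (20). q.e.d.

## VII.

In the non-degenerate range, the number of two-part prices needed to sustain an efficient plan can be bounded without reference to the number of resources. Consider programs with $0<p_i^*\le D$, and tariffs whose marginal prices are at most a fixed, sufficiently large power of $D$. For these, Theorems 1 and 2 show that the worst-case number of baskets is $D^{1/2+o(1)}$. This is fewer than Frank's $n$ prices when $n$ is large compared with $\sqrt D$. For smaller $n$, and at degenerate endowments, his tariff remains available.

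Some questions are left open. When $P$ is extremely large in relation to $D$, we prove only the exponent $3/5$, and we do not know whether $1/2$ holds uniformly in $P$. Theorem 2 says nothing when marginal prices are unrestricted. The logarithmic relaxations of the simplex found by Averkov, Keil and Weltge [1] suggest that unrestricted coefficients could allow further savings. Finally, our proof establishes that the tariff exists, and we make no claim about the cost of computing it.
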